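# Pricing the Types Removes the Belief from Concave Differential Games with a Private Terminal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-player zero-sum differential game with one-sided information, the informed player (P1) knows which of $I$ payoffs is in force, and the uninformed player (P2) knows only a prior. With $K$ time steps, existing solvers use either the belief simplex, at a cost exponential in $I$, or a game tree, at a cost exponential in $K$. We remove both exponentials for smooth games that satisfy Isaacs' condition, whose types differ only in the terminal cost, and whose payoff is concave in P2's control path. The dynamics may be nonlinear and P1's problem may be nonconvex. The value is a maximum, over $I$ prices, of the value of a *complete-information* game on the original state space, less the expected price. P2 has near-optimal pure state feedbacks that use no belief. After one initial lottery, P1 needs at most $d+1$ actions per step, where $d$ is the state dimension, regardless of $I$. For fixed dimensions, horizon and regularity bounds, an $\varepsilon$-equilibrium is computable in time polynomial in $I$ and $1/\varepsilon$. The restriction on dimension is necessary unless $\mathrm P=\mathrm{PSPACE}$: we prove that approximating the value is PSPACE-hard even for time-invariant linear-quadratic games with two types.

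## 1 Introduction

Solvers for imperfect-information games pay for every available action, which makes continuous controls expensive. Ghimire et al. (2025) avoid this cost in two-player zero-sum differential games where only P1 knows the payoff type (2p0s1 games). With $I$ types, they show that P1 needs at most $I$ actions at each decision point and P2 at most $I+1$. The resulting trees have $I^K$ and $(I+1)^K$ paths, which lets them compute plays for a football model with $I=2$ and $K=10$.

Two obstacles remain. Accuracy requires large $K$, so the trees grow exponentially, while dynamic programming on beliefs adds $I-1$ dimensions to the state. Many types and high accuracy therefore cannot be had together. In addition, P2 needs a separate dual game, and solving it efficiently is left open even in the linear-quadratic (LQ) case (Ghimire et al., 2026).

This paper asks whether the belief is needed at all. We consider smooth games with Isaacs' condition in which the type affects only the terminal cost and the payoff is concave in P2's control path (A1–A4 in Sec. 3). In such games P2's best response is determined by its *costate*, the conditional expectation of the payoff's gradient with respect to the state. This vector has $d$ entries however many types there are, and P1 can steer it directly.

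Our contributions are as follows.

- **Structure.** Under A1–A4, the game reduces to a complete-information game in which P1 selects its type at the end and pays a price for it (Thm. 4.1). P2 needs no randomization. P1's near-optimal play is $(d+1)$-atomic after a lottery over at most $I$ plans (Thm. 4.2).
- **Algorithm.** Under A1–A4, one linear program and one backward induction give both strategies, with exploitability $O(K^{-1/2})$ and a constant independent of $I$ (Thm. 4.2). To our knowledge, this is the first method for nonlinear 2p0s1 differential games that is polynomial in both $I$ and $1/\varepsilon$ in fixed dimension.
- **Limit.** When the dimension is unbounded, one hidden bit makes LQ games PSPACE-hard (Thm. 5.1). It is even hard to tell whether P1's information is worth at least $1$ or almost nothing. The complete-information versions of these games are ordinary regulator problems.

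## 2 Related Work

**Games with one-sided information.** Belief splitting goes back to Aumann and Maschler (1995), and the dual game to De Meyer (1996). Cardaliaguet (2007, 2009) proved that differential games of this kind have a value and gave a convergent scheme. Implementations either mesh the belief simplex, as in Baňas et al. (2019), or optimize over a belief tree (Ghimire et al., 2025, 2026). Sequence-form programs (Koller and Megiddo, 1992) are polynomial in $I$ but exponential in $K$. Our priced terminal cost is, up to sign, the terminal condition of Cardaliaguet's dual game. Cardaliaguet (2008) and Souquière (2010) give explicit values for special dynamics and payoffs, and Eq. 2 is a relative of their formulas. Our main addition is the construction of P1's strategy without beliefs, for general nonlinear dynamics.

**Concavity and first-order conditions.** In one-shot games, a player whose payoff is concave in $n$ variables needs no randomization, and the opponent needs at most $n+1$ actions (Bohnenblust et al., 1950). Static persuasion theory uses prices on types (Dworczak and Martini, 2019) and replaces beliefs by the receiver's first-order condition (Kolotilin et al., 2023). We borrow these ideas, along with the random costate of stochastic control (Bismut, 1973) and extremal aiming (Krasovskii and Subbotin, 1988).

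**LQ games and complexity.** Hexner (1979) solved an LQ game with a hidden target, in which P1 reveals at one critical time. Milzman and Maity (2026) optimize a revelation time within a restricted strategy class. Ghimire et al. (2026) allow hidden terminal weights and apply gradient descent to the belief tree. Thm. 5.1 shows that this last class has no polynomial-time global solver unless $\mathrm P=\mathrm{PSPACE}$. Classical hardness results for information in control concern discrete models (Papadimitriou and Tsitsiklis, 1986). Our reduction starts from games against nature (Papadimitriou, 1985; Shamir, 1992).

## 3 Problem Statement

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $|x|_Q^2=x^\top Qx$. The state $x\in\mathbb R^d$ and the payoff of type $i\in\{1,\dots,I\}$ are given by

$$\dot x=f(x,u,v),\quad x(0)=x_0,\qquad J_i(u,v)=g_i(x(T))+\int_0^T l(x,u,v)\,dt. \tag{1}$$

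Time-dependent data are covered by adding a clock coordinate. Nature draws $i$ from a prior $p$ and tells only P1. Controls are measurable and publicly observed.

A *pure strategy* fixes a finite partition of $[0,T]$ and chooses the control on each interval from the opponent's control on the earlier intervals. A *mixed strategy* is a finite lottery over pure ones. P1 picks one mixed strategy per type and minimizes the expected payoff, while P2 picks one mixed strategy and maximizes it. The upper and lower values satisfy $V^+\ge V^-$, and we write $V$ when they agree. The *exploitability* of a strategy pair is the most P2 can get against P1's strategy minus the least P1 can pay against P2's.

We assume the following.

- **A1.** The control sets $\mathcal U\subset\mathbb R^{d_u}$ and $\mathcal V\subset\mathbb R^{d_v}$ are compact, and $\mathcal V$ is convex.
- **A2.** The functions $f,l,g_i$ are differentiable in $(x,v)$. They and these derivatives are bounded and Lipschitz in all arguments. A number $L$ bounds all these constants and the radii of $\mathcal U,\mathcal V$.
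- **A3.** The function $H(x,u,v,\xi)=\xi\cdot f(x,u,v)+l(x,u,v)$ satisfies $\min_u\max_vH=\max_v\min_uH$ for all $x,\xi$.
- **A4.** For every type $i$ and control path $u(\cdot)$, the map $v(\cdot)\mapsto J_i(u,v)$ is concave.

It suffices that A2 hold near a ball containing the reachable states, since multiplying the data by a smooth cutoff preserves A3. Throughout Sec. 4 and App. A, $C$ denotes constants that depend only on $L,T,d,d_u,d_v$, and **never on $I$ or $p$**.

Two broad families satisfy A4.

1. P1's state follows any dynamics not driven by P2, P2's state follows linear dynamics, and $l,g_i$ are concave in P2's state and control. With bounded controls, this includes Hexner's game with any finite set of targets and both case studies of Ghimire et al. (2026).
2. The dynamics are $f=f_1(x,u)+B(x)v$ and $l=l_1(x,u)-\mu|v|^2$, with arbitrary smooth $f_1,B,l_1,g_i$, and $\mu/T$ is large enough, with $T\le1$. Indeed, apart from the effort term, $J_i$ has a derivative that is Lipschitz for the $L^1$ norm of $v$, and $\|v\|_{L^1}^2\le T\|v\|_{L^2}^2$.

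## 4 A Belief-Free Reformulation of the Game

**The priced game.** For prices $\phi\in\mathbb R^I$, put

$$g^\phi(x)=\min_i\{g_i(x)+\phi_i\}.$$

Let $W^\phi$ be the supremum of the payoffs that P2 can guarantee with pure strategies when the terminal cost is $g^\phi$. By A3, this is the usual value of a complete-information differential game.

**Theorem 4.1.** *Under A1–A4, the game has a value, and*

$$V=\max_{\phi\in\mathbb R^I}\big\{W^\phi-p\cdot\phi\big\}. \tag{2}$$

*For a maximizing $\phi$, every pure strategy of P2 that is $\varepsilon$-optimal in the priced game is $\varepsilon$-optimal in the original game.*

**The costate program.** Let $\tau=T/K\le1$, $t_k=k\tau$ and $\delta=\tau^2$. The symbol $\lfloor\cdot\rceil$ rounds a vector to the lattice $\delta\mathbb Z^d$, and rounds a control to a fixed $\delta$-net $\mathcal U_\delta\subset\mathcal U$ or $\mathcal V_\delta\subset\mathcal V$. Let $\Xi$ be the set of lattice points in a ball of constant radius, fixed in App. A.1.

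We build a layered graph with nodes $(k,x,\xi)$, starting from the roots $(0,\lfloor x_0\rceil,\xi)$ with $\xi\in\Xi$. For $k<K$, each triple $a=(u,v,\xi')\in\mathcal U_\delta\times\mathcal V_\delta\times\Xi$ is an arc from $(k,x,\xi)$ to $(k+1,\lfloor x+\tau f(x,u,v)\rceil,\xi')$. With derivatives taken at $(x,u,v,\xi')$, its data are

$$b(a)=\xi'+\tau H_x,\qquad c(a)=\tau l(x,u,v)+\tau\max_{w\in\mathcal V}H_v\cdot(w-v).$$

Each node $(K,x,\xi)$ has $I$ exit arcs. The exit with *label* $i$ has $b(a)=\nabla g_i(x)$ and $c(a)=g_i(x)$.

Let $\mathcal P$ be the polytope of nonnegative unit flows $\pi$ from the roots to the exits such that, at every node $(k,x,\xi)$,

$$\Big|\sum_{a}\pi(a)\big(b(a)-\xi\big)\Big|_\infty\le\delta\sum_a\pi(a), \tag{3}$$

where the sums run over the outgoing arcs. P1 solves

$$\min_{\pi\in\mathcal P}\ \sum_a c(a)\pi(a)\qquad\text{s.t. the total flow with label $i$ is $p_i$ for every $i$.} \tag{LP}$$

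A flow is a Markov chain that simulates both players' moves. Eq. 3 is the adjoint equation, imposed in conditional mean. The second term of $c(a)$ charges for any first-order gain that P2 could obtain by deviating. P1 of type $i$ samples a path conditioned on label $i$ and plays its $u$-components. We call a vertex of $\mathcal P$ a *plan*.

**The defense.** Let $\phi$ be optimal multipliers for the label constraints of (LP). On the lattice, set $\hat W_K=g^\phi$ and

$$\hat W_k(y)=\max_{v\in\mathcal V_\delta}\ \min_{(\bar f,\bar l),\,y'}\big\{\tau\bar l+\hat W_{k+1}(y')\big\}. \tag{4}$$

Here $(\bar f,\bar l)$ ranges over $\operatorname{conv}\{(f,l)(y,u,v):u\in\mathcal U_\delta\}$, and $y'$ ranges over lattice points with $|y'-y-\tau\bar f|_\infty\le M\delta$. The constant $M$ is fixed in Lem. A.2. On $[t_k,t_{k+1})$, P2 plays a maximizer of Eq. 4 at $y=\lfloor x(t_k)\rceil$.

**Theorem 4.2.** *Under A1–A4, (LP) and Eq. 4 give a strategy pair with exploitability at most $C\sqrt\tau$ and the following properties.*

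1. *P2's strategy is pure and depends only on the step and the current state.*
2. *P1's strategy is open-loop. It is a lottery over at most $I$ plans, each with one root and at most $d+1$ used arcs per node. It therefore uses at most $I(d+1)^K$ control paths.*
3. *Both problems have size at most $I\,(CK)^{O(d+d_u+d_v)}$.*

*Suppose that $p$ is rational, and that the nets and the values of $f,l,g_i$ and their derivatives are computable to accuracy $\delta$ in time polynomial in $1/\delta$. Then, for fixed $L,T,d,d_u,d_v$, a pair with exploitability at most $\varepsilon$ is computable in time polynomial in $I$, $1/\varepsilon$ and the input length.*

**Proof sketch.** By concavity, P2's gain from a deviation is at most its linearization. Eq. 3 and the charge in $c(a)$ control the expectation of this linearization, so every flow certifies its own cost. In the other direction, P2's feedback guarantees each type's payoff up to that type's price.

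The main step is to show that a cheap flow exists. We view the priced flow problem as a game against a linearized P2. P1 aims its own control at a trajectory of Eq. 4, and aims the simulated control of P2 so as to keep the linearized deviation small. This loses $O(\sqrt\tau)$. Linear programming duality then closes the gap. Proofs are in App. A.

**An example.** Take $\dot x=\alpha_1(t)u+\alpha_2(t)v$, $x_0=0$, $l=(u^2-v^2)/2$ and $g_\pm(x)=\pm x$, with a uniform prior and loose control bounds. Suppose $\alpha_2>\alpha_1>0$ before a time $t_r$ and $\alpha_1>\alpha_2>0$ afterwards. Zero prices give the terminal cost $-|x|$. In this complete-information game, P2 holds the state at the kink $x=0$ until $t_r$, after which P1 departs to either side. The value is $\frac12\int_{t_r}^T(\alpha_2^2-\alpha_1^2)\,dt$. This recovers Hexner's critical time without any belief update.

**Remarks.**

(1) A4 cannot simply be dropped. Let $x_0=0$, $\dot x_1=\alpha_1(t)u$ and $\dot x_2=\alpha_2(t)v$, with $|u|,|v|\le1$. Take smooth $\alpha_1,\alpha_2\ge0$ with unit integrals, supported in $(0,1)$ and $(1,2)$ respectively. Let $l=0$ and $g_\theta=2x_2^2+\theta x_1x_2$, with $\theta=\pm1$ uniform. A fair coin for $x_2=\pm1$ guarantees $2$. If a pure strategy answers $u\equiv1$ with $x_2=y$, one type holds it to $2y^2-|y|\le1$, and the other holds it to at most $2$ using $u\equiv0$. So the right side of Eq. 2 is at most $3/2$.

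(2) Running costs of the form $l+\theta_i\cdot\ell$, with $\ell\in\mathbb R^r$, can be moved into the terminal cost by adding $r$ states. The theorems apply when the enlarged game satisfies A1–A4.

## 5 The Restriction on Dimension Is Necessary

A *weighted Hexner game* has horizon $1$, a uniform type $\theta=\pm1$, controls in a box $[-\rho,\rho]^{d_u}$, and

$$\dot x_1=Ax_1+Bu,\qquad \dot x_2=Ax_2+Bv,$$

$$J_\theta=\int_0^1\big(|u|^2-|v|^2\big)dt+|x_1(1)|^2_{Q_\theta}-|x_2(1)|^2_{Q_\theta}.$$

Here $A$ is skew-symmetric and $Q_\pm\succeq0$. The two players have identical systems and differ only in their initial states. These games satisfy A1–A4. Let $V_{\rm pub}$ be the expected value when $\theta$ is public, so that $V_{\rm pub}-V\ge0$ is the worth of P1's information.

**Theorem 5.1.** *Fix $\varepsilon_0\in(0,1)$. For weighted Hexner games with rational data written in unary, it is PSPACE-hard to distinguish $V_{\rm pub}-V\ge1$ from $V_{\rm pub}-V\le\varepsilon_0$.*

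*Moreover, unless $\mathrm P=\mathrm{PSPACE}$, no algorithm approximates $V$ within $\varepsilon$ under A1–A4 in time polynomial in the dimensions, $1/\varepsilon$ and the input length. This holds even when $I=2$, $T=1$ and $L$ is an absolute constant.*

**Proof sketch.** Once P1 fixes a disclosure schedule, each player solves a stochastic regulator problem, and the payoff is the difference of their optimal costs. We give the players chains of weakly coupled coordinates whose initial states differ in one sign. All low-order terms cancel, leaving a prescribed product of time averages of the belief. Sums of such chains approximate any polynomial of bounded degree in these averages. A suitable polynomial makes the increments of the belief act as the coins and messages of an interactive proof. The proof is in App. B.

## 6 Conclusion

Under A1–A4 and in fixed dimension, neither the number of types nor the number of time steps causes exponential cost. Prices reduce P2's problem to one with complete information, and a $d$-dimensional costate replaces the belief in P1's problem. In unbounded dimension, two types already make LQ games PSPACE-hard. Our algorithm is a grid method and does not scale to a 22-player state. We do not settle the complexity of games with many types when A4 fails or when running costs depend arbitrarily on the type.

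## Appendix A. Proofs of Theorems 4.1 and 4.2

### A.1 Settings

Put $R_K=L$ and $R_k=(1+L\tau)(R_{k+1}+\sqrt d\,\delta)+L\tau$. Since $K\delta\le T$, these numbers are bounded by a constant $R$. Give $\Xi$ the radius $R+\sqrt d$. An arc at step $k<K$ with $|\xi'|\le R_{k+1}+\sqrt d\,\delta$ has $|b(a)|\le R_k$.

The program (LP) is feasible. Fix constant controls and a label $i$, and choose the costates backward by $\xi_k=\lfloor b(a_k)\rceil$. This gives a single path satisfying Eq. 3. Mix these paths with weights $p_i$.

Given $(x,u,v)$, a vector $z\in\mathbb R^d$ and $w\in\mathcal V$, define the linearized step and its cost by

$$z'(w)=z+\tau f_xz+\tau f_v(w-v),\qquad \ell(w)=\tau\big(l+l_x\cdot z+l_v\cdot(w-v)\big).$$

For the arc $a=(u,v,\xi')$, the definitions give

$$\max_{w\in\mathcal V}\{\ell(w)+\xi'\cdot z'(w)\}=c(a)+b(a)\cdot z. \tag{5}$$

### A.2 Preliminary lemmas

**Lemma A.1 (A flow certifies its cost).** *Sample a path from $\pi\in\mathcal P$. Let $i$ be its label and $u$ its piecewise constant control. For every pure strategy $\beta$ of P2,*

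$$\mathbb E\,J_i(u,\beta(u))\le\sum_ac(a)\pi(a)+C\tau.$$

*Proof.* Let the path have nodes $(k,x_k,\xi_k)$ and arcs $a_0,\dots,a_K$. Let $v$ be its simulated control for P2, and put $w=\beta(u)$. Let $X$ solve Eq. 1 under $(u,v)$. Let $Z$ solve $\dot Z=f_xZ+f_v(w-v)$ with $Z(0)=0$, where derivatives are taken along $(X,u,v)$. A concave function lies below its linearization, so A4 gives

$$J_i(u,w)\le J_i(u,v)+\nabla g_i(X(T))\cdot Z(T)+\int_0^T\big(l_x\cdot Z+l_v\cdot(w-v)\big)dt.$$

Let $w_k\in\mathcal V$ be the mean of $w$ on $[t_k,t_{k+1})$. Set $z_0=0$ and $z_{k+1}=z'(w_k)$, computed at $(x_k,u_k,v_k,z_k)$, and let $\ell_k$ be the corresponding cost $\ell(w_k)$.

All local discretization and rounding errors are $O(\tau^2)$. Gronwall's inequality gives $|z_k|\le C$ and $|X(t)-x_k|+|Z(t)-z_k|\le C\tau$ on the $k$th interval. Hence

$$J_i(u,w)\le\sum_{k<K}\ell_k+c(a_K)+b(a_K)\cdot z_K+C\tau.$$

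By Eq. 5, $\ell_k\le c(a_k)+b(a_k)\cdot z_k-\xi_{k+1}\cdot z_{k+1}$. Summing, and using $z_0=0$,

$$J_i(u,w)\le\sum_{k=0}^K\big[c(a_k)+(b(a_k)-\xi_k)\cdot z_k\big]+C\tau.$$

Since $\beta$ is nonanticipative, $z_k$ is determined before $a_k$ is drawn. By Eq. 3, each inner product has expectation at most $C\delta$. Finally, $(K+1)\delta\le C\tau$. ∎

**Lemma A.2 (The defense).** *For a suitable constant $M$, any $\phi$, and every control $u(\cdot)$, the feedback from Eq. 4 ensures*

$$g^\phi(x(T))+\int_0^Tl\,dt\ge\hat W_0(\lfloor x_0\rceil)-C\tau.$$

*Proof.* Let $y_k=\lfloor x(t_k)\rceil$ and let $v_k$ be P2's action. Let $(\bar f,\bar l)$ be the mean of $(f,l)(y_k,\lfloor u(t)\rceil,v_k)$ over the $k$th interval. This pair lies in the convex hull in Eq. 4.

On that interval $|x(t)-y_k|\le C\tau$. So the running cost is at least $\tau\bar l-C\tau^2$, and $|y_{k+1}-y_k-\tau\bar f|_\infty\le M\delta$ for a constant $M\ge1$. Thus $\hat W_k(y_k)\le\tau\bar l+\hat W_{k+1}(y_{k+1})$. Sum over $k$ and use that $g^\phi$ is $L$-Lipschitz. ∎

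**Lemma A.3 (A cheap flow exists).** *Let $\Lambda(\phi)$ be the minimum cost over $\mathcal P$ when each exit with label $i$ costs an additional $\phi_i$. For every $\phi$,*

$$\Lambda(\phi)\le\hat W_0(\lfloor x_0\rceil)+C\sqrt\tau.$$

*Proof.* *Step 1: achievable costs and costates.* For lattice points $x$, define polytopes in $\mathbb R\times\mathbb R^d$ as follows. Let

$$S_K(x)=\operatorname{conv}\{(g_i(x)+\phi_i,\nabla g_i(x)):1\le i\le I\}.$$

For $k<K$, let $S_k(x)$ be the convex hull of the pairs $(c(a)+\gamma',b(a))$. Here $a=(u,v,\xi')$ is an arc leading from $x$ to a state $x'$, the pair $(\gamma',b')$ lies in $S_{k+1}(x')$, and $|b'-\xi'|_\infty\le\delta$.

By induction, every $(\gamma,b)\in S_k(x)$ has $|b|\le R_k$, so $\lfloor b\rceil\in\Xi$. Also by induction, whenever $|\xi-b|_\infty\le\delta$, there is a unit flow from $(k,x,\xi)$ that satisfies Eq. 3 and has priced cost $\gamma$. To obtain it, put the weights of the convex combination on the arcs and attach the continuation flows. Eq. 3 is preserved when flows are added.

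Define

$$U_k(x,z)=\min_{(\gamma,b)\in S_k(x)}(\gamma+b\cdot z).$$

Then $\Lambda(\phi)\le U_0(\lfloor x_0\rceil,0)$.

*Step 2: a recursion.* Fix net controls $u,v$ and let $x'=\lfloor x+\tau f(x,u,v)\rceil$. We claim that

$$U_k(x,z)\le\max_{w\in\mathcal V}\{\ell(w)+U_{k+1}(x',z'(w))\}+C\delta(1+|z|). \tag{6}$$

The function $\ell(w)+\gamma'+b'\cdot z'(w)$ is affine in each of $w\in\mathcal V$ and $(\gamma',b')\in S_{k+1}(x')$. By the minimax theorem, for some $(\gamma',b')$ its maximum over $w$ equals the maximum in Eq. 6. Replacing $b'$ by $\xi'=\lfloor b'\rceil$ changes it by at most $C\delta(1+|z|)$. By Eq. 5, the result equals $c(a)+\gamma'+b(a)\cdot z$ for $a=(u,v,\xi')$. This is at least $U_k(x,z)$, which proves the claim.

*Step 3: comparison.* We show by backward induction that, for all lattice points $x,y$ and all $z\in\mathbb R^d$,

$$U_k(x,z)\le\hat W_k(y)+\kappa_k\big(|x-y|^2+|z|^2\big)+e_k. \tag{7}$$

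At the last step, $U_K(x,z)\le g^\phi(y)+L|x-y|+L|z|$. So Eq. 7 holds with $\kappa_K=\tau^{-1/2}$ and $e_K=L^2\sqrt\tau/2$.

Assume Eq. 7 at step $k+1$. Write $\kappa=\kappa_{k+1}\ge1$, $r=|x-y|$ and $q=2\kappa(x-y)$. The constants below do not depend on $\kappa$. Make three choices.

- By A3, $H(x,\cdot,\cdot,q)$ has a saddle point $(u^*,v^*)$. Set $u=\lfloor u^*\rceil$.
- Let $v^\circ$ maximize $H(x,u,\cdot,2\kappa z)$ over $\mathcal V$. Set $v=\lfloor v^\circ\rceil$.
- Let $(\bar f,\bar l,y')$ attain the inner minimum of Eq. 4 at $y$ for the action $\lfloor v^*\rceil$. Then $\tau\bar l+\hat W_{k+1}(y')\le\hat W_k(y)$.

Write $f,l$ and their derivatives at $(x,u,v)$. The saddle inequality says $H(x,u^*,v,q)\le H(x,\tilde u,v^*,q)$ for every $\tilde u$. Averaging over $\tilde u$ and using the Lipschitz bounds gives

$$q\cdot f+l\le q\cdot\bar f+\bar l+C(1+\kappa r)(r+\delta).$$

Also $x'-y'=x-y+\tau(f-\bar f)+O(\delta)$. Expanding the square,

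$$\begin{aligned}\tau l+\kappa|x'-y'|^2&\le\tau\bar l+\kappa r^2+C\tau(1+\kappa r)(r+\delta)+C\kappa\tau^2(1+r)\\&\le\tau\bar l+(1+C\tau)\kappa r^2+C\tau(\kappa^{-1}+\kappa\tau).\end{aligned} \tag{8}$$

The last line uses $r\le\kappa r^2+\kappa^{-1}$ and $r\delta\le r\tau\le r^2+\tau^2$.

Since $\mathcal V$ is convex, the first-order condition at $v^\circ$ and A2 give, for every $w\in\mathcal V$,

$$(2\kappa f_v^\top z+l_v)\cdot(w-v)\le C\delta(1+\kappa|z|).$$

Moreover, $|z'(w)|^2\le(1+C\tau)|z|^2+2\tau z\cdot f_v(w-v)+C\tau^2$. The same elementary inequalities, applied to $|z|$, yield

$$\ell(w)-\tau l+\kappa|z'(w)|^2\le(1+C\tau)\kappa|z|^2+C\tau(\kappa^{-1}+\kappa\tau). \tag{9}$$

Insert Eq. 7 for $(x',y',z'(w))$ into Eq. 6, and apply Eqs. 8 and 9. The term $C\delta(1+|z|)$ is absorbed in the same way. We obtain Eq. 7 at step $k$ with

$$\kappa_k=(1+C\tau)\kappa_{k+1},\qquad e_k=e_{k+1}+C\tau(\kappa_{k+1}^{-1}+\kappa_{k+1}\tau).$$

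Hence $\tau^{-1/2}\le\kappa_k\le e^{CT}\tau^{-1/2}$ for all $k$, and $e_0\le C\sqrt\tau$. Taking $x=y=\lfloor x_0\rceil$ and $z=0$ finishes the proof. ∎

**Lemma A.4 (Atomic plans).** *A plan uses one root and at most $d+1$ arcs at each node. Some optimal solution of (LP) is a mixture of at most $I$ plans.*

*Proof.* Suppose a flow in $\mathcal P$ uses at least $d+2$ arcs at some node. Then a nonzero vector $\nu$ on those arcs satisfies $\sum_a\nu_a=0$ and $\sum_a\nu_ab(a)=0$. Add small multiples $\pm s\nu$ to the transition probabilities at that node, and leave all other transition probabilities unchanged.

Every conditional mean of $b$ is preserved, so both new flows lie in $\mathcal P$. A path visits the node at most once, so their average is the original flow. That flow is therefore not a vertex. Perturbing the initial distribution gives the claim about roots.

The label constraints add at most $I-1$ independent equations to $\mathcal P$. An optimal vertex of (LP) thus lies in a face of $\mathcal P$ of dimension at most $I-1$. Carathéodory's theorem applies to that face. ∎

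### A.3 Proof of Theorem 4.2

Let $\Lambda$ be the optimal value of (LP). By linear programming duality, optimal multipliers $\phi$ satisfy $\Lambda=\Lambda(\phi)-p\cdot\phi$.

Take the mixture from Lem. A.4. P1 of type $i$ samples a plan and a path, conditioned on label $i$. The label has law $p$, so the joint law of type and path equals that of label and path. Applying Lem. A.1 to each plan shows that P1 pays at most $\Lambda+C\tau$ against every strategy of P2.

Since $g_i\ge g^\phi-\phi_i$, Lem. A.2 shows that P2 receives at least $\hat W_0(\lfloor x_0\rceil)-p\cdot\phi-C\tau$ against every strategy of P1. By Lem. A.3, the two guarantees differ by at most $C\sqrt\tau$. Properties 1 and 2 follow from the construction and Lem. A.4.

All lattice states that are needed lie within distance $C$ of $x_0$. Each layer therefore has at most $(C/\delta)^{2d}$ nodes. Each node has $I$ exits or at most $(C/\delta)^{d+d_u+d_v}$ arcs. Each step of Eq. 4 consists of one small linear program for every triple $(y,v,y')$. This proves property 3.

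For the running time, take $K=\lceil C/\varepsilon^2\rceil$. The estimates above tolerate further errors of order $\delta$ in $b(a)$, $c(a)$ and the function values, after enlarging the constants. We may therefore use rational coefficients and replace $\mathcal V$ by its net in $c(a)$. Optimal vertices, multipliers and Carathéodory decompositions of rational linear programs are computable in polynomial time (Grötschel et al., 1988, Ch. 6). Conditioning a chain on its label takes one backward pass. ∎

### A.4 Proof of Theorem 4.1

Fix any $\phi$. A pure strategy that guarantees $W^\phi-\varepsilon$ in the priced game guarantees $W^\phi-\varepsilon-\phi_i$ against type $i$. Thus $V^-\ge W^\phi-p\cdot\phi$.

For the multipliers $\phi$ of (LP), Lem. A.2 gives $\hat W_0(\lfloor x_0\rceil)\le W^\phi+C\tau$. So App. A.3 yields

$$V^+\le W^\phi-p\cdot\phi+C\sqrt\tau.$$

Letting $\tau\to0$ shows that $V^+=V^-=\sup_\phi\{W^\phi-p\cdot\phi\}$.

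The objective is continuous and is unchanged when a constant is added to all prices, so assume $\min_i\phi_i=0$. Capping the prices at $2L$ leaves $g^\phi$ unchanged and does not decrease the objective. The supremum is therefore attained. The claim about strategies follows from the first paragraph. ∎

## Appendix B. Proof of Theorem 5.1

### B.1 Settings

The proof of $\mathrm{IP}=\mathrm{PSPACE}$ (Shamir, 1992) uses public coins and has perfect completeness. Encode the verifier's final test by clauses, with auxiliary variables that the prover sets last. This shows that the following promise problem is PSPACE-hard.

The input is a 3-CNF formula in $n$ variables, which are set in order. Each variable is set either by a fair coin or by a prover who sees the earlier values. In a **yes** instance, some prover always satisfies the formula. In a **no** instance, every prover fails with probability at least $1/2$.

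Below, "polynomial" bounds are in the length of this input, and $C$ denotes absolute constants.

A *schedule* $\mathcal F$ is a finite probability space carrying a uniform $\theta=\pm1$ and a filtration that is constant on each of finitely many intervals $[s_j,s_{j+1})$. Put $m_t=\mathbb E[\theta\mid\mathcal F_t]$. The *public* schedule has $m_t=\theta$ throughout. For an interval $w$, called a *window*, let $\bar m_w$ be the time average of $m_t$ over $w$.

### B.2 Preliminary lemmas

**Lemma B.1.** *One can construct a polynomial $P(m_0,\dots,m_n)$ of degree at most $12$, with polynomially bounded coefficients, such that the following hold. In a yes instance, some finite martingale in $[-1,1]$ with $m_0=0$ has $P=0$ almost surely. In a no instance, every finite martingale has $\mathbb EP\ge1/16$.*

*Proof.* Let $D_k=n(m_k-m_{k-1})$, and treat the two kinds of variable as follows.

| Variable $k$ | Allowed values of $D_k$ | Reading | Penalty |
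|---|---|---|---|
| prover | $0,\pm1$ | $D_k^2$ | $D_k^2(D_k^2-1)^2$ |
| coin | $\pm1$ | $(1+D_k)/2$ | $(D_k^2-1)^2$ |

For each clause, multiply one factor per literal. The factor is the reading for a negated variable, and one minus the reading otherwise. Let $P$ be the sum of the squares of these products, plus $300n$ times the sum of the penalties.

In a yes instance, follow the winning prover. Take $D_k=0$ when it chooses $0$. Take a fair sign when it chooses $1$, and at each coin. Then $|m_k|\le1$ and $P=0$.

In a no instance, suppose $\mathbb EP<1/16$. Round $D_k$ to a nearest allowed value $\hat D_k$, and let $e_k=|D_k-\hat D_k|$. Each penalty is at least $e_k^2/2$. By Cauchy–Schwarz,

$$s:=\sum_k\mathbb Ee_k\le\Big(n\sum_k\mathbb Ee_k^2\Big)^{1/2}<2400^{-1/2}<1/48.$$

The martingale property gives $\mathbb E\big|\mathbb E[\hat D_k\mid\hat D_1,\dots,\hat D_{k-1}]\big|\le\mathbb Ee_k$. Replace the rounded coins by fair ones, one at a time, and keep the conditional laws at the prover's steps. This changes the law by at most $s/2$ in total variation and produces a play of a randomized prover.

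So the rounded assignment violates a clause with probability at least $1/2-s/2$. All $e_k\le1/10$ except with probability at most $10s$. Both events hold with probability greater than $1/4$. In that case each factor of a violated clause is at least $0.81$, so $P\ge0.81^6>1/4$. This contradicts $\mathbb EP<1/16$. ∎

**Lemma B.2.** *One can construct a multilinear polynomial $\Phi$ of degree at most $14$, with polynomially bounded coefficients, in the averages over polynomially many equal, disjoint windows, such that:*

- *the public schedule has $\mathbb E\Phi=0$;*
- *in a yes instance, some schedule has $\mathbb E\Phi=-2$;*
- *in a no instance, every schedule has $\mathbb E\Phi\ge-\varepsilon_0/2$.*

*Proof.* Put $\hat P=(1-m_0^2)(64P-2)$, and let $N$ be the sum of the absolute values of its coefficients. In a no instance, conditioning on the initial information and applying Lem. B.1 gives $\mathbb E\hat P\ge0$ for every martingale in $[-1,1]$.

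Divide $[0,1]$ into blocks $0,\dots,n$ of $16$ windows each, followed by one last window $*$. Let $w_k^-$ and $w_k^+$ be the first and last windows of block $k$, and let $t_k$ be the end of $w_k^-$. In each monomial of $\hat P$, replace the factors $m_k$ by averages over distinct middle windows of block $k$. Call the result $\tilde P$, and set

$$\Phi=\tilde P+\Gamma\sum_k\big(\bar m_{w_k^+}-\bar m_{w_k^-}\big)\bar m_*,\qquad\Gamma=\lceil98N^2/\varepsilon_0\rceil.$$

Let $\Theta$ be the expectation of the sum over $k$. For a window $w$ before $*$, the martingale property shows that $\mathbb E[\bar m_w\bar m_*]$ is the average of $\mathbb Em_t^2$ over $w$. Since $\mathbb Em_t^2$ is nondecreasing, each summand has nonnegative expectation, and $\mathbb E(m_t-m_{t_k})^2\le\Theta$ in the middle windows of block $k$. All factors lie in $[-1,1]$, so

$$\mathbb E\Phi\ge\mathbb E\hat P(m_{t_0},\dots,m_{t_n})-14N\sqrt\Theta+\Gamma\Theta\ge\mathbb E\hat P(m_{t_0},\dots,m_{t_n})-49N^2/\Gamma.$$

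This proves the claim for no instances.

If $m_t$ is constant on each block, then $\Phi=\hat P$. For the public schedule this is $0$. In a yes instance, use the martingale of Lem. B.1, with value $m_k$ on block $k$, and draw $\theta$ at the end with mean $m_n$. Then $\Phi=-2$. ∎

For a weighted Hexner game, let $\mathcal C_j(\mathcal F)$ be the minimum of $\mathbb E\big[\int_0^1|u|^2dt+|x_j(1)|^2_{Q_\theta}\big]$ over unconstrained $\mathcal F$-adapted controls of player $j$'s system. Let $\Phi_0$ be the constant term of $\Phi$.

**Lemma B.3.** *One can construct in polynomial time a weighted Hexner game with unary rational data such that, for every schedule, the minimizing controls lie in the control box and*

$$\big|\mathcal C_1(\mathcal F)-\mathcal C_2(\mathcal F)-\mathbb E[\Phi-\Phi_0]\big|\le\varepsilon_0/4.$$

*Proof.* We build one subsystem for each nonconstant monomial $\alpha\,\bar m_{w_1}\cdots\bar m_{w_s}$, with windows listed in time order. The subsystems are uncoupled, so their optimal costs add.

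*Step 1: a chain.* Let $0<\eta\le1/32$ and $\chi_j=|w_j|^{-1/2}\mathbf 1_{w_j}$. The subsystem has controls $u_1,\dots,u_s$ and outputs $r_j=\int_0^1\chi_ju_j\,dt$. It also has two constant coordinates, $r_0=1$ and $r_{s+1}$. We set $r_{s+1}=\sigma$ for P1 and $r_{s+1}=-\sigma$ for P2. The terminal cost is the positive semidefinite form

$$\eta\Big[\sum_{j=0}^{s-1}(r_j+\theta r_{j+1})^2+(r_s+r_{s+1})^2\Big].$$

Let $\mathcal R$ map adapted square-integrable controls to $r=(r_1,\dots,r_s)$. Its adjoint is $(\mathcal R^*Y)_j(t)=\chi_j(t)\,\mathbb E[Y_j\mid\mathcal F_t]$. Let $M_\theta$ be the tridiagonal matrix with $2$ on the diagonal and $\theta$ beside it, so that $0\preceq M_\theta\preceq4$. With $\mathbf e_j$ the coordinate vectors, put

$$\mathcal Q=\mathcal R^*M_\theta\mathcal R,\qquad h=\mathcal R^*(\theta\mathbf e_1),\qquad h'=\mathcal R^*\mathbf e_s.$$

The players' expected costs are

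$$\langle u,(1+\eta\mathcal Q)u\rangle+2\eta\langle h\pm\sigma h',u\rangle+\eta(1+\sigma^2).$$

Minimizing each and subtracting gives

$$\mathcal C_1-\mathcal C_2=-4\sigma\eta^2\,\langle h',(1+\eta\mathcal Q)^{-1}h\rangle. \tag{10}$$

The process $h$ has only a first component, equal to $\chi_1(t)m_t$. By induction, for $j<s$, the components of $\mathcal Q^jh$ beyond the $(j+1)$th vanish, and the $(j+1)$th is

$$\chi_{j+1}(t)\,m_t\,\bar m_{w_1}\cdots\bar m_{w_j}.$$

Here we use that earlier window averages are known during $w_{j+1}$. Therefore $\langle h',\mathcal Q^jh\rangle=0$ for $j<s-1$, and

$$\langle h',\mathcal Q^{s-1}h\rangle=\mathbb E[\bar m_{w_1}\cdots\bar m_{w_s}].$$

Choose $\sigma=-\alpha/\big(4(-\eta)^{s+1}\big)$. Since $\|\mathcal Q\|\le4$ and $\|h\|,\|h'\|\le1$, the Neumann series shows that Eq. 10 equals $\alpha\,\mathbb E[\bar m_{w_1}\cdots\bar m_{w_s}]$ up to an error of $2\cdot4^s|\alpha|\eta$.

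*Step 2: time-invariant dynamics.* Replace each $\chi_j$ by a rational linear combination of $\cos k(1-t)$ and $\sin k(1-t)$, for integers $0\le k\le D$, within $L^2$ distance $\eta^{14}$. To obtain it, extend $\chi_j$ by zero to a period of length $2\pi$, truncate its Fourier series, and round the coefficients. The squared truncation error is $O(1/(|w_j|D))$. So $D$ and a common denominator can be taken polynomial in $1/\eta$ and $1/|w_j|$.

Eq. 10 remains valid. The objects $\mathcal R,\mathcal Q,h,h'$ change by at most $C\eta^{14}$, and $(1+\eta\mathcal Q)^{-1}$ remains a contraction. Hence Eq. 10 changes by at most $C|\alpha|\eta^{15-s}\le C|\alpha|\eta$. Taking $1/\eta$ to be a large enough polynomially bounded integer makes the total error over all monomials at most $\varepsilon_0/4$.

For each control $u_j$ and each $k\le D$, introduce the oscillator

$$\dot y=\begin{pmatrix}0&-k\\k&0\end{pmatrix}y+\begin{pmatrix}1\\0\end{pmatrix}u_j,\qquad y(0)=0.$$

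Then $y(1)=\int_0^1(\cos k(1-t),\sin k(1-t))^\top u_j\,dt$, so each $r_j$ is a rational linear form in the terminal state. This defines a skew-symmetric $A$, a matrix $B$ and weights $Q_\pm\succeq0$, common to both players. Since $s\le14$, all numerators and denominators are polynomially bounded.

*Step 3: the control bounds.* The minimizers satisfy

$$u=-\eta\,\mathcal R^*(M_\theta r+\theta\mathbf e_1\pm\sigma\mathbf e_s).$$

Let $\bar r$ be the maximum of $|r_j|$ over indices and outcomes, which is finite. Since $\|\chi_j\|_{L^2}\le2$, we get $\bar r\le4\eta(4\bar r+1+|\sigma|)$. Hence $\bar r\le(1+|\sigma|)/4$, and $|u_j(t)|\le2\eta(1+|\sigma|)|\chi_j(t)|$. This bound is polynomial and independent of the schedule. Choose $\rho$ above it. ∎

### B.3 Proof of Theorem 5.1

For the game of Lem. B.3, we first show that

$$V=\inf_{\mathcal F}\{\mathcal C_1(\mathcal F)-\mathcal C_2(\mathcal F)\}. \tag{11}$$

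Given a schedule, P1 can sample its outcome conditionally on $\theta$ and play the minimizing adapted control. Any pure reply of P2 is adapted, so P2's own cost is at least $\mathcal C_2$. This proves that $V$ is at most the infimum.

Conversely, by Thm. 4.2, P1 has arbitrarily good strategies that are finite lotteries over controls constant on grid intervals. Let $\mathcal F$ be the schedule generated by the successive control values. P1's own cost is at least $\mathcal C_1(\mathcal F)$. P2 can read each value during an arbitrarily short initial part of its interval and then follow its minimizing adapted control. Its cost is then arbitrarily close to $\mathcal C_2(\mathcal F)$. This proves Eq. 11.

The public schedule gives $V_{\rm pub}=\mathcal C_1-\mathcal C_2$, so $|V_{\rm pub}+\Phi_0|\le\varepsilon_0/4$. By Lems. B.2 and B.3 and Eq. 11:

- in a yes instance, $V\le-2-\Phi_0+\varepsilon_0/4$, so $V_{\rm pub}-V\ge1$;
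- in a no instance, $V\ge-\Phi_0-3\varepsilon_0/4$, so $V_{\rm pub}-V\le\varepsilon_0$.

This proves the first statement. Since $\Phi_0$ is known, the same bounds show that approximating $V$ within $1/4$ is PSPACE-hard.

For the second statement, describe the same game by a clock and the outputs, with $\dot r_j=\chi_j(t)u_j$. The trigonometric polynomials $\chi_j$ and their first two derivatives are polynomially bounded. Rescale the controls, then the outputs, and then the payoff by polynomial factors, and apply a smooth radial cutoff outside the reachable set. The resulting game satisfies A1–A4 with $I=2$, $T=1$ and an absolute constant $L$. Its dimensions are polynomial, and inverse-polynomial accuracy in its value decides the original instance. ∎
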